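# Beyond Exact Arithmetic: A Local Limit Theorem for the von Neumann Entropy of Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy Structural Encoding (EntSE) summarizes the context of a node by one real number, the von Neumann entropy of its Laplacian. A network receives only finitely many digits of this number. We determine the distribution of these digits for Erdős–Rényi graphs $G(n,p)$ with fixed $p\in(0,1)$. The entropy obeys a Gaussian local limit law on every interval of length at least $\exp(-n^c)$, where $c>0$ is a small absolute constant. The same holds for 1-hop contexts of a given size and for a class of non-polynomial Laplacian spectral statistics. To our knowledge, this is the first local limit theorem at superpolynomially small scales for a linear spectral statistic of a discrete random matrix. It yields the asymptotic collision rate of rounded EntSE in this model. We also show that, for a context of given size, the first $n^c$ digits can be simulated in total variation from the degree variance and independent noise. The proof adapts Vinogradov's method for exponential sums to random matrices.

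## 1 Introduction

Message passing networks and graph transformers are often supplied with precomputed structural features. Qian et al. [20] proposed a particularly compact one, EntSE, which is the von Neumann entropy of the ego-subgraph of a node. They ask whether a single scalar keeps enough discriminative power. As evidence, they report how rarely two contexts with different spectra receive the same entropy.

In practice this is a question about precision. The entropy of a dense random context with $n$ nodes fluctuates by only about $n^{-3/2}$, so contexts of equal size must be told apart by later digits. These digits need not be well distributed. The usual quadratic approximation of the entropy [14] takes only polynomially many values, and extra precision soon stops helping. For the entropy itself, one must exclude arithmetic structure at every scale. Resolving $b$ bits involves Laplacian moments of order about $b/\log n$, which are polynomials of growing degree in the edges. Standard decoupling loses exponentially in that degree.

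We overcome this obstacle for Erdős–Rényi graphs of fixed density. Our contributions are as follows.

- **A Local Limit Theorem:** The entropy is locally Gaussian down to intervals of length $\exp(-n^c)$, as is a class of linear spectral statistics (Theorem 4.2).
- **A Method for Very High Frequencies:** We prove Fourier decay up to stretched-exponential frequencies (Theorem 4.3). The main ingredient is an anti-concentration bound for block Krylov sequences of polynomially growing length (Proposition C.1).
- **The Collision Rate:** For nodes in independent random graphs, we find the asymptotic collision probability of rounded 1-hop EntSE, including the constant (Corollary 4.4).
- **Discrimination versus Prediction:** For labels that are stable under deleting a small set of nodes, $n^c$ digits of the entropy of one fixed-size context predict no better than its degree variance (Theorem 4.5 and Corollary 4.6).

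## 2 Related Works

**Von Neumann Graph Entropy.** The entropy was introduced in [5] and developed in [19]. For dense random graphs it equals $(1+o(1))\log n$ [8], and its relation to degree statistics is studied in [14]. Graphs with equal entropy and different spectra appear in [2, 7]. Xiang [24] proved that the exact adjacency spectra of a graph and its complement determine almost every graph. Our concern is one scalar at finite precision.

**Limit Theorems at Small Scales.** For linear spectral statistics of Wigner matrices, Bao and He [1] obtained near-optimal Kolmogorov rates, at best $n^{-1+\varepsilon}$. Such rates control intervals of polynomially small length. Exponential rates are known for Haar matrices from the classical groups [13], whose laws are continuous. For random graphs, local limit theorems hold for triangles [10], cliques [3] and all fixed connected subgraphs [21]. These are integer-valued polynomials of bounded degree, so only polynomially large frequencies arise. In that frequency range we follow the decoupling and hypercontractivity approach of [3, 21].

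**Exponential Sums and Anti-concentration.** Vinogradov's method combines a mean value estimate with a bilinear inequality [12]. Proposition C.1 plays the part of the mean value estimate. Its counting step is modeled on inverse Littlewood–Offord theory [9, 11, 15]. Ranks of Krylov matrices of random graphs were studied in [18, 24], whereas we need a concentration bound with nearly the right exponent. We also use the neighbor shuffle of Nguyen and Wood [16] and quadratic decoupling as in [6].

## 3 Preliminary Concepts

**Notations.** Fix $p\in(0,1)$, put $\vartheta=4p(1-p)$, and let $n$ be large. The graph $G\sim G(n,p)$ has edge indicators $x_e$ and Laplacian $L=\sum_e x_eu_eu_e^\top$, where $u_{ij}=\mathbf e_i-\mathbf e_j$. Norms, traces and determinants of Laplacians and their shifts are taken on $\mathbf 1^\perp$. We write $\chi(t)=e^{2\pi it}$ and let $Z$ be an independent standard Gaussian. The degree variance is $\mathrm{dv}(G)=\frac1n\sum_i(\deg(i)-\overline{\deg})^2$.

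**Entropy and Contexts.** The entropy $\mathcal H_{\rm VN}$ of a graph is the Shannon entropy of its Laplacian eigenvalues, normalized to sum to one. We set it to zero for edgeless graphs. EntSE applies $\mathcal H_{\rm VN}$ to the subgraph induced by the $k$-hop ball of a node. In an Erdős–Rényi graph, the 1-hop context of a node of degree $n$ is distributed as the cone $K_1\vee G$. For $k\ge2$, the context is the whole graph except with exponentially small probability.

**Spectral Statistics.** For a fixed probability density $w$ on $[0,1]$, let
$$f_w(x)=\int_0^1\frac{sx-\log(1+sx)}{s^2}\,w(s)\,ds,$$
and assume $f_w(-1)<\infty$. The uniform density gives $(1+x)\log(1+x)-x$. The Beta$(2-\alpha,\alpha)$ density gives $\frac{(1+x)^\alpha-1-\alpha x}{\alpha(\alpha-1)}$ for $\alpha\in(0,2)\setminus\{1\}$. Implied constants may depend on $p$ and $w$.

**Standard Tools.**

- **(T1)** The matrix Hoeffding inequality [22] gives $\mathbb P(2\|L-\lfloor pn\rfloor I\|\ge r\sqrt n)\le2ne^{-r^2/100}$ for $r\ge1$.
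- **(T2)** For polynomials of bounded degree in independent Bernoulli$(p)$ variables, each fixed $L^q$ norm is at most a constant times the $L^2$ norm [17].
- **(T3)** Let $\Psi$ be a real function of $k$ independent blocks of variables, and possibly of further independent variables. Let $\Delta_j$ take the difference when block $j$ is replaced by an independent copy. Repeated Cauchy–Schwarz gives $|\mathbb E\chi(\Psi)|^{2^k}\le\mathbb E\chi(\Delta_1\cdots\Delta_k\Psi)$.
- **(T4)** Let $P,P'$ be probability laws on $\mathbb R$, where $P'$ has density at most $M$. Put $a=\int_{-T}^T|\widehat P-\widehat{P'}|$. Selberg's majorant and minorant [23] give $|P(\mathcal I)-P'(\mathcal I)|\le a(|\mathcal I|+1/T)+M/T$ for every interval $\mathcal I$.
- **(T5)** A real polynomial $P$ of degree at most $J$ satisfies Remez's inequality $\sup_{[0,1]}|P|\le(4/|E|)^J\sup_E|P|$ for measurable $E\subset[0,1]$. Its coefficients are at most $C^J\sup_{[0,1]}|P|$ in absolute value [4].

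## 4 Entropy Encoding at Finite Precision

We first state the local limit theorem and the Fourier estimate behind it. We then apply them to collisions and to prediction.

### 4.1 Theoretical Foundations: The Local Limit Theorem

**Definition 4.1.** Let $H$ be one of the following statistics, with center $\mu$. Here $d=\lfloor pn\rfloor$.

| | Statistic $H$ | Center $\mu$ |
|---|---|---|
| (a) | $\mathcal H_{\rm VN}(G)$ | $\log n-\frac1{pn}$ |
| (b) | $\mathcal H_{\rm VN}(K_1\vee G)$ | $\log n+\frac{\log p}{pn}$ |
| (c) | $-\frac1n\operatorname{tr}f_w(L/d-I)$ | $-\frac{1-p}{pn}$ |

In every case, put $\sigma=\frac{1-p}{p}(2n^3)^{-1/2}$.

**Theorem 4.2 (Local limit theorem).** *There is an absolute constant $c>0$ with the following property. Fix $p\in(0,1)$ and a statistic from Definition 4.1. For all sufficiently large $n$ and every interval $\mathcal I$ with $|\mathcal I|\ge\exp(-n^c)$,*
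$$\big|\mathbb P(H\in\mathcal I)-\mathbb P(\mu+\sigma Z\in\mathcal I)\big|\le n^{-2/5}\,\frac{|\mathcal I|}{\sigma}.$$

For intervals within $O(\sigma)$ of $\mu$, this is an asymptotic formula with relative error $O(n^{-2/5})$.

Let $G^\circ$ be $G$ with its first $\lceil n^{0.995}\rceil$ nodes deleted.

**Theorem 4.3 (Fourier decay).** *In the setting of Theorem 4.2,*
$$\mathbb E\,\big|\mathbb E[\chi(tH)\mid G^\circ]\big|\le t^{-2}\qquad\text{for }n^{1.51}\le|t|\le\exp(n^{2c}).$$

The difficult range is $|t|\approx n^{4J}$ with $J$ large. There we shuffle the neighbors of two nodes and condition on about $5J$ integer moments. This costs a factor $n^{O(J^2)}$ and makes the phase essentially quadratic. Resampling a small matching then produces a bilinear form in two Krylov vectors. These vectors are nearly as spread out as their size permits. The form has a large positive definite Hankel block, because $w$ is a density, and this forces cancellation.

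Appendix A treats low frequencies, and Appendices B–D prove Theorem 4.3. Appendix E deduces all other statements of this section.

### 4.2 Node-Level Consequence: The Collision Rate of EntSE

**Corollary 4.4.** *Fix $p\in(0,1)$. Let $h,h'$ be the 1-hop EntSE values of a fixed node in two independent copies of $G(n,p)$. If $\exp(-n^{c/2})\le\delta=o(n^{-3/2})$, then*
$$\mathbb P\big(\lfloor h/\delta\rfloor=\lfloor h'/\delta\rfloor\big)=(1+o(1))\,\frac{p^2}{2\sqrt2\,\pi(1-p)^{3/2}}\;n\delta .$$
*Given such a collision, the two contexts have different normalized spectra with probability $1-o(1)$.*

Throughout this range, each additional bit asymptotically halves the collision rate.

### 4.3 Label-Level Consequence: What the Digits Predict

Define
$$\widehat H=\mu-\frac{\mathrm{dv}(G)-p(1-p)n}{2p^2n^2},\qquad H^\sharp=\widehat H+n^{-7/4}Z .$$

**Theorem 4.5.** *In the setting of Theorem 4.2, let $\delta\ge\exp(-n^c)$. The pairs $(\lfloor H/\delta\rfloor,G^\circ)$ and $(\lfloor H^\sharp/\delta\rfloor,G^\circ)$ have total variation distance $O(n^{-1/5})$.*

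**Corollary 4.6.** *In the same setting, suppose a label $Y(G)$ agrees with a function of $G^\circ$ with probability at least $1-\beta$. For any predictor of $Y$ from $\lfloor H/\delta\rfloor$, replacing $H$ by $H^\sharp$ changes the accuracy by at most $2\beta+O(n^{-1/5})$. In particular, for $p=1/2$, no such predictor decides whether $G$ has more than $\frac12\binom n2$ edges with accuracy above $\frac12+o(1)$.*

A very low collision rate therefore does not show that an encoding carries useful structural information.

## 5 Conclusion

On Erdős–Rényi graphs of fixed density, the von Neumann entropy behaves like a continuous Gaussian variable for its first $n^c$ digits. This explains how one strongly concentrated scalar can separate so many contexts. It also shows that, taken alone, the separating digits add nothing to the degree variance for predicting stable labels.

## References

[1] Z. Bao and Y. He. Quantitative CLT for linear eigenvalue statistics of Wigner matrices. arXiv:2103.05402.

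[2] N. de Beaudrap, V. Giovannetti, S. Severini, and R. Wilson. Interpreting the von Neumann entropy of graph Laplacians, and coentropic graphs. arXiv:1304.7946.

[3] R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. Preprint, 2018.

[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] S. Braunstein, S. Ghosh, and S. Severini. The Laplacian of a graph as a density matrix. arXiv:quant-ph/0406165.

[6] K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.

[7] M. Dairyko et al. Note on von Neumann and Rényi entropies of a graph. arXiv:1609.00420.

[8] W. Du, X. Li, Y. Li, and S. Severini. A note on the von Neumann entropy of random graphs. *Linear Algebra Appl.*, 2010.

[9] A. Ferber, V. Jain, K. Luh, and W. Samotij. On the counting problem in inverse Littlewood–Offord theory. arXiv:1904.10425.

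[10] J. Gilmer and S. Kopparty. A local central limit theorem for triangles in a random graph. *Random Structures Algorithms*, 2016.

[11] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

[12] H. Iwaniec and E. Kowalski. *Analytic Number Theory*. AMS, 2004.

[13] K. Johansson. On random matrices from the compact classical groups. *Ann. of Math.*, 1997.

[14] G. Minello, L. Rossi, and A. Torsello. On the von Neumann entropy of graphs. arXiv:1809.07533.

[15] H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.*, 2011.

[16] H. Nguyen and M. M. Wood. Local and global universality of random matrix cokernels. arXiv:2210.08526.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] S. O'Rourke and B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM J. Control Optim.*, 2016.

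[19] F. Passerini and S. Severini. The von Neumann entropy of networks. arXiv:0812.2597.

[20] F. Qian, L. Bai, L. Cui, M. Li, H. Du, B. Jiang, L. Xu, and E. R. Hancock. Beyond coordinates: Encoding graph structure via contextual distribution and relational similarity. *NeurIPS*, 2026.

[21] A. Sah and M. Sawhney. Local limit theorems for subgraph counts. arXiv:2006.11369.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[23] J. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 1985.

[24] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.

## A A Common Formula and the Low Frequencies

Put $\kappa=1$ in case (b) and $\kappa=0$ otherwise. Let
$$W=2(L-dI),\qquad D=2(d+\kappa),\qquad X=W/D.$$
All three statistics have the form
$$H=h(N)-\frac FN,\qquad F=\operatorname{tr}f_w(X)=\int_0^1\frac{s\operatorname{tr}X-\log\det(I+sX)}{s^2}\,w(s)\,ds. \tag{1}$$
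In case (c), take $N=N_0=n$ and $h=0$.

In cases (a) and (b), take $w=1$. Omit one zero Laplacian eigenvalue and divide the others by $d+\kappa$. This gives the eigenvalues of $I+X$, together with $\omega=(n+1)/(d+1)$ for the cone. Hence (1) holds with
$$N_0=n-1+\kappa\omega,\qquad N=N_0+\operatorname{tr}X,\qquad h(N)=\log N-1+\frac{N_0-\kappa\omega\log\omega}{N}.$$
In each case, $\mu=h(N_0)-\frac{1-p}{pn}+O(n^{-2})$.

In this appendix and the next, put $\eta=n^{-1/2}\log n$. By (T1) and Hoeffding's inequality, $\|X\|=O(\eta)$ and $\operatorname{tr}X=O(\log n)$ outside an event of superpolynomially small probability. All quantities involved are polynomially bounded, so that event is negligible.

**Lemma A.1.** *Let $Q=\sum(x_e-p)(x_{e'}-p)$, summed over unordered pairs of distinct pairs $e,e'$ that share a node. With errors measured in $L^1$,*
$$H=\widehat H+O(n^{-2}\log^4n)=\mu-\frac{Q}{p^2n^3}+O(n^{-2}\log^4n). \tag{2}$$
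*Moreover,*
$$\int_{|t|\le n^{1.51}}\big|\mathbb E\chi(tH)-\mathbb E\chi(t(\mu+\sigma Z))\big|\,dt=O(n^{-0.45}/\sigma). \tag{3}$$

*Proof.* Let $W_0=\sum_e(x_e-p)u_eu_e^\top$, so that $X=(W_0+(pn-d)I)/(d+\kappa)$. Taylor expansion gives
$$F=\tfrac12\operatorname{tr}X^2+O(|\operatorname{tr}X^3|)+O(n\eta^4).$$
The mean of $\operatorname{tr}W_0^3$ is $O(n^2)$, and changing one edge changes it by $O(1+\|W_0\|^2)$. By the Efron–Stein inequality, its $L^2$ norm is $O(n^2\log^2n)$. Therefore, in $L^1$,
$$F=\frac{\operatorname{tr}W_0^2}{2p^2n^2}+O(\log^4n/n).$$
Also $h(N)=h(N_0)+O(n^{-2}\log^2n)$ and $N=n+O(\log n)$. Direct expansion gives, in $L^1$,
$$\operatorname{tr}W_0^2=n\,\mathrm{dv}(G)+p(1-p)n^2+O(n),\qquad n\,\mathrm{dv}(G)=2Q+p(1-p)n^2+O(n).$$
Substitution in (1) proves (2).

The variance of $Q/(p^2n^3)$ is $\sigma^2(1+O(1/n))$. Replace the variables $x_e-p$ one at a time by Gaussians of the same variance. Since $\mathbb E|\partial_eQ|^3=O(n^{3/2})$, the characteristic function changes by $O(|\sigma t|^3/n)$.

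The Gaussian form diagonalizes as $\frac{p(1-p)}2\sum_j\lambda_j(Z_j^2-1)$, where the $\lambda_j$ are the adjacency eigenvalues of the line graph of $K_n$. Of these, $n$ are $O(n)$ and the rest equal $-2$. A second Lindeberg replacement makes this sum Gaussian at cost $O(|\sigma t|^3n^{-1/2})$. With (2), the integrand in (3) is $O((1+|\sigma t|^3)n^{-1/2}\log^4n)$. Integrating proves (3). □

## B Proof of Theorem 4.3 at Polynomial Frequencies

Fix any constant $C_0$ and suppose $n^{1.51}\le|t|\le n^{C_0}$. We show that the left side of Theorem 4.3 is superpolynomially small. Constants here may depend on $C_0$.

**Decoupling.** Choose the integer $k\ge2$ with $n^{k-0.49}\le|t|<n^{k+0.51}$. Choose integers $b$ and $\ell=\lceil b^{1/(k-1)}\rceil$ such that
$$\ell\,b^k\,t^2n^{-2k-2}\asymp\log^2n. \tag{4}$$
Then $n^{\Omega(1)}\le\ell\le b\le n^{0.994}$ and $\ell^{k-1}=O(n)$.

Select $\ell$ deleted nodes as *centers*, and disjoint sets $\mathcal L_1,\dots,\mathcal L_k$ of $b$ other nodes each. Let block $E_j$ consist of all pairs between the centers and $\mathcal L_j$. Jensen's inequality and (T3), applied conditionally, give
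$$\big(\mathbb E|\mathbb E[\chi(tH)\mid G^\circ]|\big)^{2^k}\le\mathbb E\chi(t\Delta H),\qquad\Delta=\Delta_1\cdots\Delta_k. \tag{5}$$

**The main term.** Regard (1) as a smooth function of real edge weights in the region $\|X\|=O(\eta)$. For $e_j\in E_j$,
$$\partial_{e_1}\cdots\partial_{e_k}F=\Big(\frac{-2}D\Big)^k\sum_\pi\int_0^1s^{k-2}\prod_{j=1}^ku_{e_j}^\top(I+sX)^{-1}u_{e_{\pi(j)}}\,w(s)\,ds,$$
where $\pi$ ranges over the $k$-cycles. Orient each pair from its center. A factor in the product is $1+O(\eta)$ if its two pairs share a center, and $O(\eta)$ otherwise. If the centers are not all equal, at least two factors are of the second kind.

The variable $N$ is affine with $\partial_eN=O(1/n)$. We also have $h^{(k)}(N)=O(n^{-k})$ and $F=O(\log^2n)$, and derivatives of $F$ of order $i\ge1$ are $O(n^{-i})$. Thus the terms in which a derivative falls on $N$ contribute $O(n^{-k-1}\eta^2)$. It follows that
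$$n^{k+1}\partial_{e_1}\cdots\partial_{e_k}H=\begin{cases}c_k+O(\eta)&\text{if all centers agree,}\\O(\eta^2)&\text{otherwise,}\end{cases}$$
where $c_k=(-1)^{k+1}(k-1)!\,p^{-k}\int_0^1s^{k-2}w(s)\,ds\ne0$. The same holds for the discrete derivatives $\nabla_{e_1}\cdots\nabla_{e_k}H$, which are averages of these derivatives.

Put
$$P=c_kn^{-k-1}\sum_{\text{centers }a}\ \prod_{j=1}^k\sum_{i\in\mathcal L_j}x_{ai},\qquad\mathcal E=t\Delta(H-P).$$
For any $\Psi$, expansion in the orthogonal product basis gives
$$\|\Delta\Psi\|_2^2\le2^k\sum_{e_1\in E_1,\dots,e_k\in E_k}\|\nabla_{e_1}\cdots\nabla_{e_k}\Psi\|_2^2.$$
Hence, by (4),
$$\|\mathcal E\|_2^2=O\big(t^2n^{-2k-2}b^k(\ell\eta^2+\ell^k\eta^4)\big)=O(n^{-0.9}).$$

**Removing the error.** Fix an integer $M$. Taylor expansion of (1) approximates $\mathcal E$ in $L^2$, to within $n^{-M}$, by a polynomial of bounded degree. Expand $\chi$ of that polynomial to order $3M$ and apply (T2). This approximates $\chi(\mathcal E)$ in $L^1$, to within $O(n^{-M})$, by a polynomial of bounded degree whose absolute coefficients sum to $n^{O_M(1)}$.

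The variable $t\Delta P$ is a sum of $\ell$ independent symmetric terms, one per center. Each has variance $v\asymp\log^2n/\ell=o(1)$ and fourth moment $O(v^2)$. Its characteristic function therefore has modulus at most $e^{-\Omega(v)}$.

A monomial of bounded degree involves boundedly many centers. Its product with $\chi(t\Delta P)$ thus has expectation of modulus $e^{-\Omega(\log^2n)}$. So (5) is $O(n^{-M})$ for every $M$. □

## C Anti-concentration of Krylov Sequences

Let $\varepsilon\le1/100$ be a small absolute constant, to be chosen in Appendix D. Put
$$\gamma=\varepsilon/10,\qquad\Lambda=n^{1/2+\varepsilon},\qquad b=\lfloor n^{1-\varepsilon}\rfloor,\qquad b_0=\lfloor n^{1-2\varepsilon}\rfloor.$$
Let $n^{\gamma/2}\le m\le n^\gamma$ and $K\le n^\gamma$. Fix a matching of $m$ pairs avoiding nodes $1,2$, and let $U$ be the matrix whose columns are its vectors $u_e$.

Let $B=2(\widetilde L-dI)$, where $\widetilde L$ is a weighted Laplacian of the following kind. Pairs meeting $\{1,2\}$ have fixed weights in $\{0,\frac12,1\}$. The matching has fixed weights in $\{0,1\}$. All other weights are independent Bernoulli$(p)$. Thus $B$ is an integer matrix. Define
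$$V_k=[BU,B^2U,\dots,B^kU].$$

Fix disjoint node sets $A_1,A_2,A_3$ avoiding $\{1,2\}$ and the matching. Each is a union of $\lfloor n^{\varepsilon/2}\rfloor$ *blocks* of size $b$. The first $b_0$ nodes of a block form its *head*.

For a matrix $V$ with rows $v_i\in\mathbb Z^r$ and independent Bernoulli$(p)$ variables $x_i,x_i'$, put
$$\rho(V)=\mathbb P\Big(\sum_i(x_i-x_i')v_i=0\Big)=\int_{[0,1]^r}\prod_i\big(1-\vartheta\sin^2(\pi\theta\cdot v_i)\big)\,d\theta.$$
Deleting columns cannot decrease $\rho$. Write $V|_C$ for the rows indexed by $C$. Fourier inversion gives two further facts.

- **(F1)** If $C,C'$ are disjoint, every atom of $\sum_ix_iv_i$ is at most $\sqrt{\rho(V|_C)\rho(V|_{C'})}$. This uses Cauchy–Schwarz.
- **(F2)** If the $y_i$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, every atom of $\sum_iy_iv_i$ is at most $\rho(V|_C)$. This uses $\cos^2\le1-\vartheta\sin^2$.

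**Proposition C.1.** *Let $\alpha_k=n^{-(1/2-3\varepsilon)mk(k-1)/2}$. With probability at least $1-e^{-\sqrt n}$, either $\|B\|>\Lambda$, or each of $A_1,A_2,A_3$ contains a block $C$ with $\rho(V_K|_C)\le\alpha_K$.*

The proof uses three lemmas.

**Lemma C.2 (Exposure).** *Let $C,A'$ be disjoint subsets of $A_1\cup A_2\cup A_3$. Condition on all weights except those between $C$ and $A'$; this fixes $BU$. Prescribe the rows of $V_{k+1}$ on $C\cup A'$, over $\mathbb Z$ or modulo $3$, and let $z_i$ consist of the first $mk$ prescribed entries of row $i$. The prescription holds with probability at most*
$$\prod_{i\in A'}\max_z\ \mathbb P\Big(2\sum_{j\in C}x_{ij}(z_i-z_j)=z\Big).$$

*Proof.* The rows of $B$ outside $C\cup A'$ are fixed. By induction on the power of $B$, the prescription therefore determines all remaining rows of $V_{k+1}$. The last $mk$ columns of $V_{k+1}$ equal $BV_k$. Row $i\in A'$ of this identity forces the displayed sum to take a determined value. These events are independent for different $i$. □

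Call an integer matrix indexed by a block *rich* if, modulo $3$, every affine hyperplane misses more than $\vartheta b_0/10$ rows of the head. Deleting columns preserves richness.

**Lemma C.3.** *With probability $1-e^{-\Omega(b_0)}$, the matrix $V_K$ is rich on every block.*

*Proof.* On a head, the entries of $V_1$ are independent, and each has atoms at most $1-\vartheta/2$ modulo $3$. So each row misses a given hyperplane with probability at least $\vartheta/2$. Chernoff's bound and a union bound prove the claim for $V_1$.

Suppose $V_k$ is rich on every block, but $V_{k+1}$ fails on a head $A'$. Put $r=mk$. The offending hyperplane contains at least $0.9b_0$ rows of $A'$, and its equation involves one of the last $m$ columns.

Another head contains a set $C$ of $\lfloor\sqrt n\rfloor$ nodes on which every affine hyperplane misses at least $\vartheta\sqrt n/30$ rows of $V_k$. Indeed, a random subset works by Hoeffding's inequality, as there are at most $3^{r+1}$ hyperplanes. For such rows, Fourier inversion on $\mathbb F_3^r$ bounds each factor in Lemma C.2 by
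$$3^{-r}+e^{-\Omega(\sqrt n)}\le1.01\cdot3^{-r}.$$

There are $e^{o(b_0)}$ choices of $A'$, $C$, the rows on $C$, and the hyperplane. Given these and $BU$, there are at most $2^{b_0}3^{(r-0.9)b_0}$ choices of the rows on $A'$. The total probability is at most
$$e^{o(b_0)}(2.02\cdot3^{-0.9})^{b_0}=e^{-\Omega(b_0)}.$$
Summing over $k<K$ completes the proof. □

In the rest of this appendix, put $Q=n^{4\gamma}$ and $\nu=\lceil n^{1/2-2\varepsilon}\rceil$. For $r\le mK$, at most $e^Q$ vectors in $\mathbb Z^r$ have entries bounded by $n^K$. Also $\alpha_K\ge e^{-Q}$.

**Lemma C.4 (Counting).** *Let $r\le mK$ and $\alpha\ge e^{-Q}$. At most $(10/(\alpha\nu^r))^b$ rich $b\times r$ integer matrices $V$ have entries bounded by $n^K$ and $\rho(V)\ge\alpha$.*

*Proof.* Consider such a matrix. Let $\rho_i\ge\alpha$ be the value of $\rho$ on its first $i$ rows. For $i\ge b_0$, let $\mu_i$ be the probability measure on $[0,1]^r$ with density
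$$\rho_i^{-1}\prod_{j\le i}\big(1-\vartheta\sin^2(\pi\theta\cdot v_j)\big).$$
Define $|v|_i=(\mathbb E_{\mu_i}\sin^2(\pi\theta\cdot v))^{1/2}$, which is subadditive in $v$. Put
$$P_i=\{v\in\mathbb Z^r:|v|_i^2\le10Q/(\vartheta^2b_0)\}.$$
This set depends only on the first $i$ rows. We first bound its size.

Jensen's inequality gives
$$\vartheta\sum_{j\le i}|v_j|_i^2\le\mathbb E_{\mu_i}\Big[-\log\prod_{j\le i}\big(1-\vartheta\sin^2(\pi\theta\cdot v_j)\big)\Big]\le\log\frac1{\rho_i}\le Q.$$
So $P_i$ misses at most $\vartheta b_0/10$ rows of the head. By richness it spans $\mathbb F_3^r$, and hence $\mathbb R^r$.

Every $v$ with $|v|_i\le\frac12$ satisfies $\widehat\mu_i(v)\ge\frac12$. The density of $\mu_i$ is at most $1/\alpha$, so Parseval's identity shows that there are at most $4/\alpha$ such vectors. In particular, $P_i$ is finite.

Choose $g_1,\dots,g_r\in P_i$ with maximal absolute determinant. By Cramer's rule, every point of $P_i$ has coordinates in $[-1,1]$ in this basis. The translates
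$$P_i+3\sum_ja_jg_j,\qquad a_j\in\{0,\dots,\nu-1\},$$
are therefore disjoint. Their points satisfy $|v|_i=O(r\nu\sqrt{Q/b_0})=O(n^{-0.6\varepsilon})$. Hence $|P_i|\le4/(\alpha\nu^r)$.

Now count matrices row by row. At most $b_0$ indices satisfy $\rho_{i+1}/\rho_i<e^{-Q/b_0}$. At every other index $i\ge b_0$,
$$\vartheta|v_{i+1}|_i^2=1-\rho_{i+1}/\rho_i\le Q/b_0,$$
so $v_{i+1}\in P_i$. Choosing the exceptional indices, and allowing arbitrary rows there and in the head, gives at most
$$2^be^{2b_0Q}\big(4/(\alpha\nu^r)\big)^b$$
matrices. Here $4/(\alpha\nu^r)\ge1$ if any such matrix exists. Since $b_0Q=o(b)$, the claim follows. □

*Proof of Proposition C.1.* Restrict to the event that $\|B\|\le\Lambda$ and $V_K$ is rich on every block. The entries of $V_K$ are then bounded by $n^K$. Call a block $C$ *$k$-good* if $\rho(V_k|_C)\le\alpha_k$. Every block is $1$-good.

Suppose all three sets contain a $k$-good block, but $A_q$ contains no $(k+1)$-good block. Choose $k$-good blocks $C,C'$ in the other two sets. Apply Lemma C.2 to $C\cup C'$ and $A_q$. By (F1) and a union bound over $\sum_jx_{ij}$, each factor is at most $n\alpha_k$.

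On every block of $A_q$, the matrix $BV_k$ is rich and has $\rho\ge\alpha_{k+1}$, because it is obtained from $V_{k+1}$ by deleting columns. Lemma C.4 counts its possible values. The rows on $C\cup C'$ have at most $e^{2bQ}$ values. The probability of this situation is therefore at most
$$n^2e^{2bQ}\Big(\frac{10\,n\alpha_k}{\alpha_{k+1}\nu^{mk}}\Big)^{|A_q|}\le n^2e^{2bQ}\big(10\,n^{1-\varepsilon mk}\big)^{|A_q|}\le e^{-|A_q|}.$$
The last step uses $bQ=o(|A_q|)$. Sum over $q$ and $k$, and add the failure probability from Lemma C.3. □

## D Proof of Theorem 4.3 at High Frequencies

### D.1 Shuffling Two Nodes

Let $B$ be the average of $W$ and its conjugate under the transposition of nodes $1$ and $2$. It is an integer matrix with $\|B\|\le\|W\|$ and $\operatorname{tr}B=\operatorname{tr}W$. It determines $G^\circ$ and $N$.

Let $A$ be the set of nodes $i\ge3$ adjacent to exactly one of $1,2$. For $i\in A$, put $\xi_i=x_{1i}-x_{2i}$. The matrix $B$ determines $A$, and given $B$ the $\xi_i$ are independent uniform signs. With $u=u_{12}$,
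$$W=B+\tfrac12(u\zeta^\top+\zeta u^\top),\qquad\zeta=\zeta(\xi)=\sum_{i\in A}\xi_i(u_{1i}+u_{2i}).$$
Here $\zeta\perp u$, and $Bu=\beta u$ for an integer $\beta$. Put $q_l=\zeta^\top B^l\zeta\in\mathbb Z$. When $\|B\|\le\Lambda$, a Schur complement gives
$$\det(I+sX)=\det(I+sB/D)\,\big(1-s^2\Phi(s)\big),\qquad\Phi(s)=\frac{\sum_{l\ge0}(-s/D)^lq_l}{2D^2(1+s\beta/D)}.$$
By (1), for some function $H_B$ of $B$,
$$H=H_B+\frac1N\int_0^1\frac{\log(1-s^2\Phi(s))}{s^2}\,w(s)\,ds. \tag{6}$$

### D.2 Cancellation for Quadratic Phases

**Lemma D.1.** *Let $\varepsilon$ be a sufficiently small absolute constant. Let $1/\varepsilon\le J\le n^{\gamma/3}$ and $K=30J$. Suppose the deterministic real polynomial $g(x)=\sum_{l=0}^K\theta_lx^l$ satisfies*
$$\theta_l=\tau(-1/D)^l\int_0^1s^l\psi(s)\,ds\qquad(5J<l\le K), \tag{7}$$
*where $n^{4J-4}\le|\tau|\le n^{4J+4}$ and $w/2\le\psi\le2w$. Write $\xi^S=\prod_{i\in S}\xi_i$. Then, uniformly in $g$,*
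$$\mathbb E\max_{S\subset A}\big|\mathbb E[\xi^S\chi(\zeta^\top g(B)\zeta)\mid B]\big|\le e^{-\Omega(n^\gamma)}.$$

*Proof.* In exponents such as $O(\varepsilon J)$, implied constants are absolute. Since $J\ge1/\varepsilon$ and $n$ is large, the factor $n^{O(\varepsilon J)}$ absorbs fixed powers of $n$ and all factors $C(p,w)^J$.

**Step 1: Reduction to a bilinear form.** Condition on the weights of $B$ at nodes $1,2$. Outside probability $e^{-\Omega(n)}$, we have $|A|\ge\vartheta n/3$. Choose $A_1,A_2,A_3\subset A$ as in Appendix C. Choose a matching of $\lfloor n^\gamma\rfloor$ pairs avoiding these sets and $\{1,2\}$.

Apply (T3) to the signs on $A_1$ and $A_2$. The factor $\xi^S$ is a linear phase and disappears. So the fourth power of the maximum is at most
$$\Gamma(B)=\mathbb E_{y,y'}\,\chi\big(8\zeta(y)^\top g(B)\zeta(y')\big),$$
where $y,y'$ are independent, supported on $A_1,A_2$ respectively, and distributed as in (F2). Let $B'$ be obtained by resampling the matching. Another application of (T3) gives
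$$(\mathbb E\Gamma)^2\le\mathbb E\,\chi\big(8\zeta(y)^\top(g(B')-g(B))\zeta(y')\big). \tag{8}$$

Condition on both copies of the matching weights, and keep only the $m$ pairs on which they differ. The remaining pairs may be treated as having fixed weights; no argument in Appendix C uses their randomness. Outside probability $e^{-\Omega(n^\gamma)}$, we have $m\ge\vartheta n^\gamma/4$. Exchanging $B$ and $B'$ if necessary,
$$B'=B+U\Sigma U^\top,$$
where $\Sigma$ is diagonal with entries $\pm2$, of which $m_+\ge m/2$ are positive.

By (T1) and Proposition C.1, outside probability $e^{-\Omega(n^\gamma)}$ we have $\|B\|\le\Lambda$, and both $A_1$ and $A_2$ contain a $K$-good block. Fix such a $B$. It suffices to bound the expectation over $y,y'$ in (8) by $e^{-m}$.

Put $T_0=\Sigma$ and $T_i=\Sigma U^\top(B')^{i-1}U\Sigma$ for $i\ge1$. Grouping products by the first and last occurrence of $U\Sigma U^\top$ gives
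$$(B')^l-B^l=\sum_{j+i+k=l-1}B^jUT_iU^\top B^k.$$
Define $a_j=U^\top B^j\zeta(y)$ and $a_j'=U^\top B^j\zeta(y')$. Then $a_0=a_0'=0$. With $\theta_l=0$ for $l>K$, the phase in (8) equals
$$\sum_{j,k=1}^Ka_j^\top\Theta_{j+k}\,a_k',\qquad\Theta_l=8\sum_{i\ge0}\theta_{l+1+i}T_i. \tag{9}$$

The entries of $a_j$ and $a_j'$ are integers bounded by $R_j=\lceil n^2\Lambda^j\rceil$. Let $\mathcal B\subset\mathbb Z^{mK}$ be the corresponding box. If $v_i$ denotes row $i$ of $V_K$, then
$$(a_1,\dots,a_K)=\sum_iy_i(v_1+v_2-2v_i).$$
By (F2) and a union bound over $\sum_iy_i$, this vector has atoms at most $3n\alpha_K$. The same holds for $a'$. The leading exponents of $\alpha_K$ and $|\mathcal B|$ cancel, so
$$3n\alpha_K|\mathcal B|\le n^{O(\varepsilon mJ^2)}. \tag{10}$$

**Step 2: A positive definite block.** Call a coordinate of $a_j$ *active* if $3J\le j<4J$ and its entry of $\Sigma$ is positive. Let $\Theta$ be the matrix of (9) on the active coordinates, and let $\mathcal B_+$ be their box.

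For $i\ge1$, we have $\|T_i\|\le8(\Lambda+4)^{i-1}$. Hence
$$T(s):=\sum_{i\ge0}(-s/D)^iT_i=\Sigma+O(1/n).$$
Its restriction $T_+(s)$ to the positive entries of $\Sigma$ satisfies $T_+(s)\succeq I$. For active $j,k$, formula (7) gives
$$\Theta_{jk}=8\tau(-1/D)^{j+k+1}M_{jk},\qquad M_{jk}=\int_0^1s^{j+k+1}\psi(s)T_+(s)\,ds+O(n^{-10J}). \tag{11}$$
The error accounts for the terms of $T(s)$ absent from (9), all of which have $i\ge22J$.

Choose a constant $\omega_0>0$ and a set $E\subset[\omega_0,1]$ of measure $\omega_0$ on which $w\ge\omega_0$. By (T5), a polynomial $P$ of degree below $J$ satisfies $|P|\ge(\omega_0/8)^J\sup_{[0,1]}|P|$ on at least half of $E$. Thus $\int s^{6J+1}P^2\psi$ is at least $C^{-J}$ times the squared norm of its coefficient vector.

Applying this in each coordinate shows that the symmetric matrix $M=(M_{jk})$ satisfies $M\succeq C^{-J}I$, after increasing $C$. In particular, $\|M^{-1}\|\le n^{O(\varepsilon J)}$.

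**Step 3: Counting resonances.** Let $\mathcal R$ be the number of integer vectors $z$ on the active coordinates such that, entrywise,
$$|z_k|\le2R_k,\qquad\operatorname{dist}\big((\Theta z)_j,\mathbb Z\big)\le1/R_j.$$
By (11), each entry of $\Theta z$ has absolute value at most
$$n^{4J-3J-3J/2+O(\varepsilon J)}<\tfrac12.$$
The nearest integer is therefore zero, so $|(\Theta z)_j|\le n^{-j/2}$. Inverting (11) gives
$$|z_k|\le n^{-4J+k+O(\varepsilon J)}\max_{j<4J}n^{j/2}\le n^{k-2J+O(\varepsilon J)}.$$
Since $R_k\ge n^{k/2}$, it follows that
$$\frac{\mathcal R}{|\mathcal B_+|}\le\prod_{k=3J}^{4J-1}n^{m_+(k/2-2J+O(\varepsilon J))}\le n^{-mJ^2/8+O(\varepsilon mJ^2)}. \tag{12}$$

**Step 4: The bilinear inequality.** Consider the matrix $(\chi(a^\top\Theta a'))_{a,a'\in\mathcal B_+}$. We claim that its squared operator norm is at most $3^{mJ}|\mathcal B_+|\mathcal R$.

To see this, majorize the indicator of each range $|a|\le R$ by
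$$\frac{\pi^2}4\Big(\frac{\sin(\pi a/2R)}{\pi a/2R}\Big)^2.$$
The Fourier series of this weight is bounded by $5R$ and vanishes at distance at least $1/(2R)$ from $\mathbb Z$. Expand the weighted squared norm of the image of a vector. Each index $a'$ then interacts with at most $\mathcal R$ indices, with coefficients at most $3^{mJ}|\mathcal B_+|$. This proves the claim.

Now consider the matrix of all phases (9) on $\mathcal B\times\mathcal B$. Fixing the inactive coordinates on both sides gives the matrix just considered, up to unimodular row and column factors. So the full operator norm is larger by a factor of at most $|\mathcal B|/|\mathcal B_+|$.

The laws of $a$ and $a'$ each have squared $\ell^2$ norm at most $3n\alpha_K$. By (10) and (12), the expectation over $y,y'$ has modulus at most
$$3n\alpha_K|\mathcal B|\Big(\frac{3^{mJ}\mathcal R}{|\mathcal B_+|}\Big)^{1/2}\le n^{-mJ^2/16+O(\varepsilon mJ^2)}.$$
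For a sufficiently small absolute $\varepsilon$, this is at most $e^{-m}$. □

### D.3 Completion of the Proof

Fix $\varepsilon$ as in Lemma D.1, and put $c=\gamma/6$. Appendix B with $C_0=4/\varepsilon+4$ leaves the range $n^{C_0}\le|t|\le\exp(n^{2c})$. Choose the integer $J$ with $n^{4J}\le|t|<n^{4J+4}$. Then $1/\varepsilon\le J\le n^{\gamma/3}$.

We have $q_0=4|A|+2(\sum_i\xi_i)^2$. By (T1) and Hoeffding's inequality, the event
$$\|B\|\le\Lambda,\qquad q_0\le n^{3/2}$$
fails with probability $O(n^{-10J})$. On this event, $|q_l|\le n^{3/2}\Lambda^l$. Hence the integer tuple
$$\mathbf d=(\operatorname{tr}B,\beta,q_0,\dots,q_{5J})$$
takes at most $n^{O(J^2)}$ values.

Split $\Phi=\Phi_0+\Phi_1+\Phi_2$ according to the ranges $l\le5J$, $5J<l\le30J$ and $l>30J$. The function $\Phi_0$ is determined by $\mathbf d$. With $\eta_1=n^{-1/2+2\varepsilon}$,
$$\Phi_0=O(n^{-1/2}),\qquad|\Phi_1|\le\eta_1^{5J},\qquad|\Phi_2|\le\eta_1^{30J},\qquad|t|\,\eta_1^{30J}\le n^{-10J}.$$
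In (6), discard $\Phi_2$ and expand the logarithm to degree five in $\Phi_1$. This gives
$$tH=tH_B+c_{\mathbf d}+\sum_{5J<l\le30J}\theta_lq_l+\mathcal E_{\mathbf d}+O(n^{-10J}).$$
Here $c_{\mathbf d}$ and the $\theta_l$ depend only on $\mathbf d$ and $t$. The $\theta_l$ satisfy the hypotheses of Lemma D.1, with
$$\tau=-\frac t{2ND^2},\qquad\psi(s)=\frac{w(s)}{(1+s\beta/D)(1-s^2\Phi_0(s))}.$$

The term $\mathcal E_{\mathbf d}$ is a polynomial of degree at most five in the $q_l$, and
$$|\mathcal E_{\mathbf d}|=O(|t|\,\eta_1^{10J})=O(n^{-J/2}).$$
Replace $\chi(\mathcal E_{\mathbf d})$ by its Taylor polynomial of degree $19$, at a further cost of $O(n^{-10J})$. As a polynomial in $\xi$, each $q_l/D^l$ has absolute coefficients summing to $O(n^2)$. Those of the Taylor polynomial therefore sum to $n^{O(J)}$.

Sum over $\mathbf d$. Its conditions on $q_0,\dots,q_{5J}$ can be written as
$$\prod_{l\le5J}\mathbf 1\{q_l=\bar q_l\}=\int_{[0,1]^{5J+1}}\chi\Big(\sum_{l\le5J}\theta_l(q_l-\bar q_l)\Big)\,d\theta.$$
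For each $\mathbf d$ and each point of this integral, the phase is $\zeta^\top g(B)\zeta$ plus a function of $B$, where $g$ is a deterministic polynomial covered by Lemma D.1. The approximation errors are incurred only once, since the events specifying $\mathbf d$ are disjoint. Consequently,
$$\mathbb E\big|\mathbb E[\chi(tH)\mid B]\big|\le n^{O(J^2)}e^{-\Omega(n^\gamma)}+O(n^{-10J})\le t^{-2}.$$
The last step uses $J^2\log n=o(n^\gamma)$ and $t^2\le n^{8J+8}$. Since $B$ determines $G^\circ$, Jensen's inequality proves Theorem 4.3. □

## E Proofs of the Remaining Statements

Throughout, put $T=\exp(n^{2c})$.

**Proof of Theorem 4.2.** By (3), Theorem 4.3 and Gaussian decay, the characteristic functions of $H$ and $\mu+\sigma Z$ differ by $O(n^{-0.45}/\sigma)$ in $L^1[-T,T]$. Apply (T4) with $M=1/\sigma$, and use $1/T\le|\mathcal I|/n$. □

**Proof of Corollary 4.4.** Condition on the two degrees $r,r'$. Both are at least $pn/2$ outside probability $e^{-\Omega(n)}=o(n\delta)$. Let $\mu_r,\sigma_r$ be the parameters of case (b) at size $r$. By Theorem 4.2, each rounding cell has conditional probability $O(n^{3/2}\delta)$.

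If $r\ne r'$, then $|\mu_r-\mu_{r'}|\ge1/(2n)$. A collision requires one entropy to deviate from its center by at least $1/(5n)$. By (2), Chebyshev's inequality and Markov's inequality, this has probability $O(\log^4n/n)$. The other entropy must independently fall in a specified cell. Unequal degrees therefore contribute $o(n\delta)$.

If $r=r'$, Theorem 4.2 shows that the squared cell probabilities sum to $(1+o(1))\delta/(2\sqrt\pi\,\sigma_r)$. The degrees agree with probability $(1+o(1))(4\pi np(1-p))^{-1/2}$, and their common value is concentrated at $(1+o(1))pn$. Multiplying gives the stated formula.

Equal normalized spectra imply $h=h'$. Applying Theorem 4.2 to its shortest intervals shows that this has probability $o(n\delta)$. □

**Proof of Theorem 4.5.** Put $H'=H+n^{-7/4}Z$. Given $G$, the laws of $H'$ and $H^\sharp$ have total variation distance at most $n^{7/4}|H-\widehat H|$. By (2), this has mean $O(n^{-1/4}\log^4n)$. It remains to compare $H$ with $H'$.

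Given $G^\circ$, let $a$ be the $L^1[-T,T]$ distance between their characteristic functions. The added Gaussian multiplies the characteristic function by $\exp(-2\pi^2t^2n^{-7/2})$. Theorem 4.3 therefore gives
$$\mathbb Ea=O\Big(1+\int_0^{n^{1.51}}t^2n^{-7/2}\,dt\Big)=O(n^{1.03}).$$

By (2) and Markov's inequality, both variables lie within $n^{-5/4}$ of $\mu$ outside probability $O(n^{-1/4})$. The rounding cells cut this window into at most $\exp(n^c)$ intervals. Apply (T4) to each of them, conditionally on $G^\circ$, with $M=n^{7/4}$. The discrepancies sum to at most
$$2an^{-5/4}+\exp(n^c)(a+n^{7/4})/T,$$
whose mean is $O(n^{-0.22})$. □

**Proof of Corollary 4.6.** Replace $Y$ by the given function of $G^\circ$, apply Theorem 4.5, and replace it back. This proves the first claim.

For $p=1/2$, the deletion removes $o(n^2)$ pairs. By the central limit theorem, the edge majority of $G^\circ$ agrees with that of $G$ with probability $1-o(1)$. Complementation preserves both the law of $G$ and $\mathrm{dv}(G)$. It reverses the edge majority except in the case of a tie, which has probability $o(1)$. So every predictor based on $H^\sharp$ has accuracy at most $\frac12+o(1)$. □

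## F Limitation and Future Work

The results are asymptotic, the constant $c$ is small and not optimized, and we report no experiments. The model has independent edges of fixed density, so sparse and regular graphs are not covered. Corollary 4.6 concerns the entropy of one fixed-size context used alone. It does not limit a network that combines many entropies with each other or with other features.

The best possible precision remains open. A local limit law cannot hold on intervals much shorter than $\sigma2^{-\binom n2}$, because there are only $2^{\binom n2}$ graphs. It would be interesting to know whether the law persists to $\exp(-n^{2-o(1)})$.
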